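# Online Bradley-Terry Estimation with a Fixed Log-Concave Prior: The Optimal Regret Exponent Is $1-1/\sqrt{n-1}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online density estimation of Bradley-Terry models for a fixed number $n\ge3$ of teams. Matsumoto, Hatano and Takimoto (2015) applied Follow the Regularized Leader (FTRL) to this problem and asked whether a posterior mean achieves regret $O(\ln T)$. We find the best regret exponent among regularizers that are convex, and priors that are log-concave, in the log-strengths and that do not depend on the horizon $T$. It equals $\beta=1-1/\sqrt{n-1}$.

For every such regularizer, FTRL has worst-case regret $\Omega(T^\beta)$ for infinitely many $T$. The same holds for the posterior mean of the strengths, or of the log-strengths, under every such prior. For $n\ge6$, all these methods are therefore polynomially worse than online gradient descent. We then construct one prior for which the posterior mode and mean of the log-strengths have regret $O((T\ln^2T)^\beta)$. Our construction also shows that the $O(T^{1/3}\ln T)$ bound announced for FTRL with virtual matches fails for every $n\ge5$.

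**Keywords:** online density estimation, Bradley-Terry model, Bayesian prediction, regret lower bounds

## 1. Introduction

Rating systems summarize a history of matches by one number per team. In the Bradley-Terry model, the teams $[n]=\{1,\dots,n\}$ have positive strengths $\theta_1,\dots,\theta_n$ that sum to one. When $i$ meets $j$, the result $(i,j)$, meaning that $i$ wins, has probability $\theta_i/(\theta_i+\theta_j)$.

Matsumoto et al. (2015) introduced the following game. In each trial $t=1,\dots,T$:

1. The player announces strengths $\theta_t$.
2. The adversary reveals a result $(i_t,j_t)$.
3. The player pays $-\ln\bigl(\theta_{t,i_t}/(\theta_{t,i_t}+\theta_{t,j_t})\bigr)$.

The regret is the player's total loss minus the infimum of the total loss over fixed strengths. For a deterministic algorithm, $\mathrm{Regret}(T)$ denotes the largest regret over all sequences of $T$ results.

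The maximum likelihood estimate need not exist, so it is usual to add a penalty or a prior (see, e.g., Glickman, 2026). Matsumoto et al. add $\lambda$ virtual wins of every team over every other. They announce regret $O(\sqrt T\ln T)$ for constant $\lambda$, and $O(T^{1/3}\ln T)$ for $\lambda=T^{1/3}/\sqrt n$. They leave lower bounds open, and ask whether predicting the posterior average of the parameter gives $O(\ln T)$. For two teams, virtual matches do give logarithmic regret (McMahan and Streeter, 2012).

How much can a better regularizer or prior achieve? We answer this up to a logarithmic factor for convex regularizers and log-concave priors chosen independently of $T$. Convexity and log-concavity always refer to the log-strengths. This class includes virtual matches with constant $\lambda$, Gaussian priors on the log-strengths, and Dirichlet priors on $\theta$. The optimal exponent is
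$$\beta=1-\frac1{\sqrt{n-1}} .$$
It is about $0.293$ for three teams, equals $1/2$ for five, and tends to $1$ as $n$ grows. Table 1 collects the results.

| Algorithm | Lower bound | Upper bound |
|---|---|---|
| Online gradient descent (Zinkevich, 2003) | | $\sqrt T\ln T$ |
| Virtual matches, constant $\lambda$ | $(T/\ln^2T)^{1-2/n}$ | $T^{1-2/n}\ln T$ |
| Virtual matches, $\lambda=T^{1/3}/\sqrt n$, $n\ge5$ | $(T^{2/3}/\ln T)^{1-2/n}$ | |
| Any fixed convex regularizer or log-concave prior | $T^\beta$, infinitely often | |
| The regularizer of Section 4 | $T^\beta$, infinitely often | $(T\ln^2T)^\beta$ |

*Table 1: Worst-case regret for fixed $n\ge3$, up to constant factors. All rows except the first are proved here.*

The exponent balances two costs. Suppose the regularizer grows like $e^{\mu r}$ at distance $r$ from the origin, in a suitable norm. On perfectly consistent results it keeps the ratings too close together, which costs $T^{\mu/(1+\mu)}$. On a second family of sequences the likelihood is almost flat in one direction and the ratings overreact, which costs $T^{(n-2)/(n+\mu)}$. The two exponents agree when $(1+\mu)^2=n-1$.

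## 2. Preliminaries

Throughout, $n\ge3$ and
$$k=n-2,\qquad \mu=\sqrt{n-1}-1,\qquad \beta=\frac{\mu}{1+\mu}.$$
Then $k=\mu(\mu+2)$ and $n+\mu=(\mu+1)(\mu+2)$, so $\beta=k/(n+\mu)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n$ unless stated otherwise.

### 2.1. Reparametrization and a Norm on Ratings

Let $\Gamma=\{\gamma\in\mathbb R^n:\sum_i\gamma_i=0\}$ and $\theta_i(\gamma)=e^{\gamma_i}/\sum_je^{\gamma_j}$. We call the log-strengths $\gamma_i$ *ratings*. Gradients, Hessians and densities are taken on $\Gamma$, and $|\cdot|$ is the Euclidean norm.

For a result $s=(i,j)$, let $x_s\in\Gamma$ be the vector with $x_s\cdot\gamma=\gamma_j-\gamma_i$. The loss on $s$ is the convex function
$$g_s(\gamma)=h(x_s\cdot\gamma),\qquad h(y)=\ln(1+e^y).$$
We write $\sigma=h'$, so that $h''(y)=\sigma(y)\sigma(-y)$. The total loss on the first $t$ results is $L_t$. For nonnegative weights $w=(w_s)$, let $L_w=\sum_sw_sg_s$.

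For a nonempty proper subset $U\subset[n]$, define
$$\ell_U(\gamma)=\frac{2\sum_{i\in U}\gamma_i}{|U|(n-|U|)},\qquad \|\gamma\|=\max_U\ell_U(\gamma).$$
Thus $\ell_U$ is $2/n$ times the difference between the mean ratings inside and outside $U$. The function $\|\cdot\|$ is a norm on $\Gamma$. Its unit ball is the permutahedron (Rado, 1952). The *gaps* of $\gamma$ in an ordering $i_1,\dots,i_n$ of the teams are the differences $\gamma_{i_p}-\gamma_{i_{p+1}}$.

**Proposition 1** *Let $r\ge0$.*

*(i) If the gaps of $\gamma$ in decreasing order of rating are at most $r$, then $\|\gamma\|\le r$.*

*(ii) Suppose a convex subset of $\Gamma$ contains, for every ordering, a point whose gaps in that ordering are all at least $r$. Then it contains every $\gamma$ with $\|\gamma\|\le r$.*

*(iii) If $s$ and $s'$ have different winners and different losers, then $(x_s+x_{s'})\cdot\gamma\le2k\|\gamma\|$.*

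We defer the proof to the Appendix.

**Proposition 2** *If $\sum_sw_s\le T$ and $r\ge0$, then $\inf_{\|\gamma\|\le r}L_w(\gamma)\le\inf L_w+Te^{-r}$.*

**Proof** Sort any $\gamma$, reduce every gap larger than $r$ to $r$, and recenter. The new vector has norm at most $r$ by Proposition 1(i). A loss can increase only if the winner is rated above the loser and a reduced gap lies between them. In that case the new loss is at most $h(-r)\le e^{-r}$. ∎

In particular, online gradient descent on $\{\|\gamma\|\le\ln T\}$ has regret $O(\sqrt T\ln T)$ against all of $\Gamma$. Restarting at powers of two removes the need to know $T$.

### 2.2. Algorithms with a Fixed Regularizer

A *regularizer* is a function $R:\Gamma\to[0,\infty]$ that has convex sublevel sets and is not identically infinite. FTRL predicts a minimizer $\gamma_t$ of $L_{t-1}+R$, which we assume to exist.

A *log-concave prior* has a density proportional to $e^{-R}$ with $R$ convex. Such a density is bounded and has exponential tails. We may therefore assume that $R\ge0$ and that $|\gamma|$ is at most a constant multiple of $R(\gamma)+1$. The posterior before trial $t$ is proportional to $e^{-L_{t-1}-R}$, and FTRL predicts its mode.

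One definition will cover both modes and means.

**Definition 1** *A deterministic algorithm* follows $R$ *with constant $A\ge1$ if there are functions $R_s$, one for each result $s$, such that $R\le R_s\le A(R+1)$ and the following holds. For every history and every $s$, some $\gamma^s\in\Gamma$ satisfies*
$$(L_{t-1}+R_s)(\gamma^s)\le\inf(L_{t-1}+R_s)+A,\qquad x_s\cdot\gamma_t\ge x_s\cdot\gamma^s. \tag{1}$$

We use a standard fact, proved in the Appendix. Fradelizi (1997) gives the sharp form of its second assertion.

**Proposition 3** *If $\gamma$ has a density proportional to $e^{-F}$ with $F$ convex, then $\mathbb E\,e^{(F(\gamma)-\inf F)/2}\le2^{n-1}$. In particular, $F(\mathbb E\gamma)\le\inf F+2n$.*

**Lemma 1** *FTRL follows its regularizer with $A=1$. Under a log-concave prior proportional to $e^{-R}$, the posterior mean of $\gamma$ and the posterior mean of $\theta$ both follow $R$.*

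**Proof** For FTRL and the mean of $\gamma$, take $R_s=R$ and $\gamma^s=\gamma_t$, using Proposition 3 for the mean.

For the mean of $\theta$ and $s=(i,j)$, take $R_s=R-\ln\theta_i$. The function $-\ln\theta_i$ is convex and lies between $0$ and $\ln n+2|\gamma|$. Hence $R\le R_s\le A(R+1)$ for some $A\ge2n$ depending on the prior.

Let $\mathbb E_s$ be expectation under the density proportional to $e^{-L_{t-1}-R_s}$, and put $\gamma^s=\mathbb E_s\gamma$. Proposition 3 gives the first condition in (1). The second follows from Jensen's inequality:
$$x_s\cdot\gamma_t=\ln\frac{\mathbb E\theta_j}{\mathbb E\theta_i}=\ln\mathbb E_se^{x_s\cdot\gamma}\ge x_s\cdot\gamma^s. \qquad∎$$

### 2.3. Relationship with Earlier Lower Bounds

Hazan et al. (2014) prove polynomial lower bounds for online logistic regression. As Matsumoto et al. observe, their instances are not available in the Bradley-Terry model. We borrow one idea from their two-dimensional example: frequent observations can push the optimum to a region where two rare losses are nearly linear. We realize this with the chains of wins that Matsumoto et al. use to produce large strength ratios.

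Streeter and McMahan (2012) show limitations of fixed regularizers in unconstrained online optimization, and Johnson et al. (2025) do so for separable regularizers on $\ell_p$-balls. For one-parameter exponential families, predicting with a point estimate can worsen the constant in front of $\ln T$ (Grünwald and de Rooij, 2005; Grünwald and Kotłowski, 2010). Here it affects the power of $T$.

Averaging *probabilities* does give logarithmic regret, by Foster et al. (2018) and Proposition 2. The averaged probabilities need not come from any strength vector, so they are not legal moves in this game.

## 3. Lower Bound on the Regret

We first show that small regret forces $R$ to be small on a large ball. We then build a hard sequence inside that ball.

### 3.1. Upper Bound of the Regularizer

**Lemma 2** *Suppose an algorithm follows $R$ and has $\mathrm{Regret}(T)\le T^\beta$ for all large $T$. Then $R(\gamma)\le Ce^{\mu\|\gamma\|}$ on $\Gamma$, where $C$ may depend on the algorithm and on $R$.*

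**Proof** Let $N$ be a large power of two. Fix an ordering of the teams, say $1,\dots,n$. Present $N$ copies of $(1,2)$, then $N$ copies of $(2,3)$, and so on up to $(n-1,n)$. The infimum of the total loss is zero, so the player's total loss is at most $\rho=(nN)^\beta$.

Let $V_p=\inf(L_{pN}+R)$. In the block of $s=(p,p+1)$, put
$$W(\tau)=\inf\bigl(L_{(p-1)N}+\tau g_s+R_s\bigr).$$
This function is nondecreasing, $W(0)\le A(V_{p-1}+1)$, and $V_p\le W(N)$.

Let $\xi_\tau$ be the player's loss on the result that follows the first $\tau$ results of this block. Evaluating at the point $\gamma^s$ of (1) gives
$$W(\tau')\le W(\tau)+A+(\tau'-\tau)\xi_\tau\qquad(0\le\tau<\tau'\le N).$$
In particular, $W(2)\le W(0)+A+2\xi_0$. For $l\ge1$ with $2^{l+1}\le N$, choose $\tau\in[2^{l-1},2^l)$ with the smallest $\xi_\tau$. Then
$$W(2^{l+1})\le W(2^l)+A+4\sum_{2^{l-1}\le\tau<2^l}\xi_\tau .$$
Summing gives $V_p\le A(V_{p-1}+1)+A\log_2N+4\rho$. After $n-1$ blocks we obtain $V_{n-1}<M$, where $M=CN^\beta$.

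Hence some $\gamma$ has $R(\gamma)\le M$ and $Nh(-z)\le M$ for each of its gaps $z$. For large $N$ we have $M\le N$, so $e^{-z}\le e^{M/N}-1\le2M/N$. All its gaps are therefore at least $\ln(N/2M)$.

Such a point exists for every ordering, and $\{R\le M\}$ is convex. Proposition 1(ii) now gives
$$R(\gamma)\le CN^\beta\quad\text{whenever}\quad\|\gamma\|\le\ln\bigl(N^{1-\beta}/2C\bigr).$$
For a given $\gamma$, take the least admissible $N$ and use $\beta/(1-\beta)=\mu$. ∎

### 3.2. Two Ladders and Two Upsets

**Lemma 3** *There are constants $c_1,c_2,C_0,a_0>0$, depending only on $n$, with the following property. Let an algorithm follow $R$ with constant $A$. Let $a\ge a_0$ and $M=\sup\{R(\gamma):\|\gamma\|\le a/2+C_0\}$. Let $D$ be an integer with*
$$\max\{a^2,\ 2A(M+2)\}\le D\le e^{ka/2}/a .$$
*Then $\mathrm{Regret}(T)\ge c_2e^{ka/2}$ for $T=\lfloor c_1De^{na/2}\rfloor$.*

**Proof** Put $b=ka/2$, so that $a+b=na/2$.

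*The results.* Let $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$. Name the teams $u_0,\dots,u_{k_1}$ and $v_0,\dots,v_{k_2}$. We use the $k$ *ladder results* $(u_{i-1},u_i)$ and $(v_{i-1},v_i)$, and the two *upsets*
$$s_+=(u_{k_1},v_0),\qquad s_-=(v_{k_2},u_0).$$
These $n$ results form a directed cycle, so their vectors $x_s$ sum to zero. Write $z_s=-x_s\cdot\gamma$ for a ladder result $s$, and $y_\pm=x_{s_\pm}\cdot\gamma$. Then
$$y_++y_-=\sum_sz_s. \tag{2}$$
The $z_s$, together with either one of $y_\pm$, are linear coordinates on $\Gamma$.

Let $\gamma^\circ$ give $u_i$ the rating $(k_1/2-i)a$ and $v_i$ the rating $(k_2/2-i)a$. It has $z_s=a$ and $y_\pm=b$. If $n$ is odd, its ratings are equally spaced with gap $a/2$. If $n$ is even, it is the midpoint of two such vectors, obtained by shifting the ladders by $a/4$ in opposite directions. In both cases $\|\gamma^\circ\|\le a/2$.

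Let $Q$ be the distribution on the $n$ results with $Q(s)$ proportional to $1/\sigma(x_s\cdot\gamma^\circ)$. Then
$$\sum_sQ(s)\nabla g_s(\gamma^\circ)=0. \tag{3}$$
Both upsets have the same probability $q$. Each ladder result has probability between $qe^a/2$ and $2qe^a$, so $q=\Theta(e^{-a})$.

*The adversary.* Let $m_\pm$ count the upsets played so far, and let $d=m_+-m_-$. In each trial the adversary draws a result independently from $Q$ and plays it, with one exception. It plays the other upset instead, which we call a *swap*, if all of the following hold:

- $|d|=D$;
- the drawn result $s$ is the upset that would increase $|d|$;
- the other upset $s'$ satisfies $x_{s'}\cdot\gamma_t\ge x_s\cdot\gamma_t+2$.

Let $s_t$ be the result played and $S$ the number of swaps. By convexity, the regret is at least
$$\sum_{t=1}^T\nabla g_{s_t}(\gamma^\circ)\cdot(\gamma_t-\gamma^\circ).$$
With the drawn result in place of $s_t$, each term has mean zero by (3). A swap raises the term by at least $2\sigma(b)\ge1$. Thus $\mathrm{Regret}(T)\ge\mathbb ES$.

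Playing the drawn result raises $d^2$ by $2q$ in conditional expectation. A swap replaces $(D+1)^2$ by $(D-1)^2$. The final value $d_T$ therefore satisfies
$$\mathbb E\,d_T^2=2qT-4D\,\mathbb ES. \tag{4}$$
It remains to show that $|d|$ stays at most $D$ with high probability.

*A typical event.* Let $G$ be the event that the draws satisfy two conditions:

- (a) Among the first $j$ drawn upsets, the numbers of $s_+$ and $s_-$ differ by less than $D$, for every $j\le4D$.
- (b) For $D/q\le t\le T$, each result $s$ appears between $Q(s)t/2$ and $3Q(s)t/2$ times among the first $t$ draws.

The Hoeffding and Chernoff bounds give
$$\Pr(G^c)\le8De^{-D/8}+2nTe^{-D/12}.$$
Since $D\ge a^2$ and $T=e^{O(a)}$, we have $T^2\Pr(G^c)\le1$ for large $a$. Also $\lceil D/q\rceil\le T$ for large $a$.

Assume $G$, and suppose that $d=D$ after $t<T$ trials. The case $d=-D$ is symmetric. No swap occurs before $|d|$ first reaches $D$, so (a) gives $m_++m_->4D$. By (b), at most $4D$ upsets occur up to time $\lceil D/q\rceil$, so $t>D/q$.

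Swaps change neither the total number of upsets nor the count $N_s$ of any ladder result. Each of $m_\pm$ is at least $3/8$ of their sum. Hence (b) gives
$$N_s/m_\pm=\Theta(e^a),\qquad m_++m_-\le3qT\le Cc_1De^b, \tag{5}$$
with constants that do not depend on $c_1$.

*The player must lean to one side.* Let $B=\{\|\gamma\|\le a/2+C_0\}$. We claim that
$$L_t(\gamma)\le\inf_BL_t+D/2\quad\Longrightarrow\quad y_+\le b-1\ \text{ and }\ y_-\ge b+1. \tag{6}$$
By (2), $m_+y_++m_-y_-=m_-\sum_sz_s+Dy_+$. Since $h(y)\ge y$,
$$L_t(\gamma)\ge H+Dy_+,\qquad\text{where}\quad H=\sum_s\min_z\bigl(N_sh(-z)+m_-z\bigr).$$
Each minimum is attained at $z=\ln(N_s/m_--1)$, which is $a+O(1)$ by (5).

Let $\gamma'$ have these ladder coordinates and $y_+=b-2$. Then $|\gamma'-\gamma^\circ|=O(1)$, so $\gamma'\in B$ for a suitable $C_0$. Using $h(y)\le y+e^{-y}$ and (5), and taking $c_1$ small, we get
$$L_t(\gamma')\le H+D(b-2)+C(m_++m_-)e^{-b}\le H+D(b-2)+D/2 .$$
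The hypothesis of (6) thus implies $y_+\le b-1$.

For the other inequality, write $m_+y_++m_-y_-=m_+\sum_sz_s-Dy_-$. Repeat the argument with $m_+$ in the definition of $H$ and with $y_-=b+2$ at $\gamma'$. This gives $-Dy_-\le-D(b+2)+D$, which proves (6).

Every point $\gamma^s$ of Definition 1 for trial $t+1$ satisfies
$$L_t(\gamma^s)\le\inf_BL_t+A(M+1)+A\le\inf_BL_t+D/2 .$$
Apply (6) and (1), once with $s=s_-$ and once with $s$ the reverse of $s_+$. We find that $\gamma_{t+1}$ has $y_-\ge b+1$ and $y_+\le b-1$. So the adversary swaps if it draws $s_+$.

It follows that $|d|\le D$ at all times on $G$, and hence $\mathbb E\,d_T^2\le D^2+1$. By (4) and $D\le e^b/a$,
$$\mathbb ES\ge\frac{2qT-D^2-1}{4D}\ge c_2e^b$$
for large $a$. ∎

The two lemmas give the first main result.

**Theorem 1** *Let $n\ge3$. Suppose an algorithm follows a regularizer $R$, and neither depends on the horizon. Then*
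$$\limsup_{T\to\infty}\ \mathrm{Regret}(T)/T^\beta>0 .$$
*In particular, this holds for FTRL with any fixed convex regularizer, and for the posterior mean of $\gamma$ or of $\theta$ under any fixed log-concave prior.*

**Proof** Constants may depend on the algorithm here. We may assume $\mathrm{Regret}(T)\le T^\beta$ for all large $T$, since otherwise we are done. By Lemma 2, the number $M$ in Lemma 3 is $O(e^{\mu a/2})$.

Because $0<\mu<k$, the choice $D=\lceil Ce^{\mu a/2}\rceil$ is admissible for a suitable $C$ and all large $a$. It gives $T=\Theta(e^{(n+\mu)a/2})$ and
$$\mathrm{Regret}(T)\ge c_2e^{ka/2}\ge cT^{k/(n+\mu)}=cT^\beta. \qquad∎$$

## 4. FTRL with Exponential Regularization

Lemma 2 suggests a regularizer of size $e^{\mu\|\gamma\|}$. That function has no curvature along the faces of the permutahedron, so we modify it. Let $\nu(\gamma)=\ln\sum_Ue^{\ell_U(\gamma)}$ and $(x)_+=\max\{x,0\}$, and define
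$$R^*(\gamma)=\sum_{j=1}^\infty e^{\mu j}\Bigl(\nu(\gamma)+\frac{|\gamma|^2}{j^2}+1-j\Bigr)_+^3 .$$

**Proposition 4** *The function $R^*$ is convex and twice continuously differentiable, and*
$$ce^{\mu\|\gamma\|}\le R^*(\gamma)\le Ce^{\mu\|\gamma\|},\qquad \nabla^2R^*(\gamma)\succeq\frac{c\,e^{\mu\|\gamma\|}}{(1+\|\gamma\|)^2}\,I .$$

This is verified in the Appendix.

Fix $T\ge3$. For weights with $\sum_sw_s\le T$, put $F_w=L_w+R^*$. Since $\mu(1-\beta)=\beta$, Proposition 2 with $r=(1-\beta)\ln T$ gives
$$\min F_w\le\inf L_w+CT^\beta. \tag{7}$$
The sensitivity of the prediction to a result $s$ is measured by
$$\psi_s(w,\gamma)=\nabla g_s(\gamma)^\top\bigl(\nabla^2F_w(\gamma)\bigr)^{-1}\nabla g_s(\gamma).$$
Proposition 4 shows that $\psi_s\le C$ everywhere. Near the minimum of $F_w$, a much better bound holds.

**Lemma 4** *There is a constant $C_1$ such that, if $F_w(\gamma)\le\min F_w+2\ln T$ and $m=w_s\ge C_1T^\beta$, then*
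$$\psi_s(w,\gamma)\le\frac Cm\min\Bigl\{(T/m)^{k/2},\ (m\ln^2T)^{\frac{\mu+2}{\mu+3}}\Bigr\}. \tag{8}$$

**Proof** By (7), $R^*(\gamma)\le CT^\beta$, and so $\|\gamma\|\le C\ln T$. The term $mg_s$ of $F_w$ alone gives
$$\psi_s(w,\gamma)\le\frac{\sigma(x_s\cdot\gamma)^2}{m\,h''(x_s\cdot\gamma)}=\frac{e^{x_s\cdot\gamma}}m. \tag{9}$$
This proves (8) when $x_s\cdot\gamma\le0$. Assume from now on that $x_s\cdot\gamma>0$.

View each result $s'$ as an arc from winner to loser, carrying the flow $f_{s'}=w_{s'}\sigma(x_{s'}\cdot\gamma)$. Call the arc *heavy* if $f_{s'}\ge\delta m$, where $\delta=1/(36n^2)$. The arc $s=(i,j)$ is heavy, because $f_s\ge m/2$.

We claim that $s$ lies on a simple directed cycle of heavy arcs. Otherwise, the set $U$ of teams reachable from $j$ along heavy arcs does not contain $i$. Lower all ratings in $U$ by one and recenter. Since $\sigma(y+1)\le3\sigma(y)$ for all $y$, the effects are as follows.

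- The weighted loss of $s$ falls by at least $m/6$.
- The weighted loss of each arc leaving $U$ rises by at most $3\delta m$, and no other loss rises.
- The new value of $R^*$ is at most $CT^\beta$, by Proposition 4.

So $F_w$ falls by at least $m/12-CT^\beta$. For large $C_1$ this exceeds $2\ln T$, a contradiction.

The numbers $y_{s'}=x_{s'}\cdot\gamma$ sum to zero around the cycle. Each satisfies $\delta m\le Te^{y_{s'}}$, that is,
$$y_{s'}\ge-\ln\frac T{\delta m}. \tag{10}$$
Let $b$ be the positive part of the second largest of these numbers. The cycle has at most $k$ arcs besides those with the two largest values. Hence (10) and Proposition 1(iii) give
$$b\le\frac k2\ln\frac T{\delta m},\qquad b\le k\|\gamma\|. \tag{11}$$

Delete the arc with the largest value. Each remaining arc $s'$ contributes to $\nabla^2F_w$ the matrix
$$f_{s'}\sigma(-y_{s'})\,x_{s'}x_{s'}^\top\succeq\tfrac12\delta me^{-b}\,x_{s'}x_{s'}^\top .$$
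The remaining arcs form a path through all vertices of the cycle, so $x_s$ is a signed sum of some of their vectors. By Cauchy–Schwarz, $x_sx_s^\top\preceq C(e^b/m)\nabla^2F_w$. Therefore
$$\psi_s\le Ce^b/m. \tag{12}$$
With the first part of (11), this gives the first bound in (8).

Proposition 4, the second part of (11), and $k/\mu=\mu+2$ give
$$\psi_s\le C(\ln^2T)\,e^{-b/(\mu+2)}. \tag{13}$$
Take the geometric mean of (12) and (13) with weights $\frac1{\mu+3}$ and $\frac{\mu+2}{\mu+3}$. The dependence on $b$ cancels, which leaves the second bound in (8). ∎

For the posterior mean we need Theorem 4.1 of Brascamp and Lieb (1976). Let $F$ be twice continuously differentiable with positive definite Hessian, and consider a probability density proportional to $e^{-F}$. The theorem states that every continuously differentiable $g$ of finite variance satisfies
$$\operatorname{Var}g\le\mathbb E\bigl[\nabla g^\top(\nabla^2F)^{-1}\nabla g\bigr].$$

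**Theorem 2** *Let $n\ge3$. FTRL with regularizer $R^*$, and the posterior mean of $\gamma$ under the prior proportional to $e^{-R^*}$, both satisfy*
$$\mathrm{Regret}(T)\le C\,(T\ln^2T)^\beta\qquad\text{for all }T\ge3 .$$

**Proof** Let $\Psi(m)$ be the constant bound on $\psi_s$ for $m<C_1T^\beta$, and the right side of (8) otherwise.

The two terms of the minimum in (8) are a decreasing and an increasing power of $m$. They are equal when
$$m\ln^2T=(T\ln^2T)^{\frac{\mu(\mu+3)}{(\mu+1)(\mu+2)}},$$
and their common value is $(T\ln^2T)^\beta$. Integrating on each side of this point gives
$$\int_0^T\Psi(m)\,dm\le C(T\ln^2T)^\beta. \tag{14}$$

Consider a trial $t$ with result $s$. Let $w(u)$ count the previous results and $u\in[0,1]$ further copies of $s$. Every concave, twice continuously differentiable function $V$ satisfies
$$V'(0)\le V(1)-V(0)+\int_0^1-V''(u)\,du. \tag{15}$$

*FTRL.* Let $\gamma(u)$ minimize $F_{w(u)}$, and let $V(u)$ be the minimum value. Implicit differentiation gives $V'(u)=g_s(\gamma(u))$ and $-V''(u)=\psi_s(w(u),\gamma(u))$. In particular, $V'(0)$ is the player's loss.

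Sum (15) over the trials. The increments of $V$ telescope, and the initial value is nonnegative. The total loss is therefore at most
$$\min(L_T+R^*)+n^2\int_0^T\Psi(m)\,dm .$$
Now apply (7) and (14).

*Posterior mean.* Let $V(u)=-\ln\int_\Gamma e^{-F_{w(u)}}$. Under the corresponding density, $V'(u)=\mathbb Eg_s$ and $-V''(u)=\operatorname{Var}g_s$. By Jensen's inequality, the player's loss is at most $V'(0)$.

By Proposition 3 and Markov's inequality, the condition on $\gamma$ in Lemma 4 fails with probability at most $2^{n-1}/T$. The Brascamp–Lieb inequality thus gives
$$-V''(u)\le\Psi(w_s(u))+C/T .$$
Summing (15) and using (14), the total loss is at most
$$-\ln\int_\Gamma e^{-L_T-R^*}+C(T\ln^2T)^\beta .$$

Within distance $2$ of the minimizer of $L_T+R^*$, we have $0\le R^*\le CT^\beta$. By convexity, $R^*$ is $CT^\beta$-Lipschitz within distance $1$, so $L_T+R^*$ is $CT$-Lipschitz there. Restricting the integral to the ball of radius $1/T$ bounds the first term by $\min(L_T+R^*)+C\ln T$. Inequality (7) finishes the proof. ∎

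Theorems 1 and 2 together determine the exponent.

**Corollary 1** *Let $n\ge3$. Over all FTRL algorithms with a fixed convex regularizer, the minimum of $\limsup_T\ln\mathrm{Regret}(T)/\ln T$ is $1-1/\sqrt{n-1}$. The same holds over all posterior means of $\gamma$ under a fixed log-concave prior.*

## 5. Discussion

**Virtual Matches** The regularizer of Matsumoto et al. is $R=\lambda\sum_sg_s$. The constants in Lemma 3 depend only on $n$, so that lemma also applies when $\lambda$ is tuned to the horizon.

**Corollary 2** *For all large $T$, FTRL with virtual matches satisfies the following.*

*(i) If $n\ge3$ and $\lambda>0$ is constant, then, with constants that also depend on $\lambda$,*
$$c\,(T/\ln^2T)^{1-2/n}\le\mathrm{Regret}(T)\le CT^{1-2/n}\ln T .$$

*(ii) If $n\ge5$ and $\lambda=T^{1/3}/\sqrt n$, then $\mathrm{Regret}(T)\ge c\,(T^{2/3}/\ln T)^{1-2/n}$.*

*Both lower bounds are attained on sequences whose maximum likelihood estimate exists in $\Gamma$.*

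The Appendix contains the proof.

**The Earlier Upper Bound** For $n\ge5$, Corollary 2 contradicts Theorem 4 of Matsumoto et al. The error is in the proof of their Lemma 3. That proof merges the Hessian terms of $(i,j)$ and $(j,i)$ as though $\nabla g_{ji}=-\nabla g_{ij}$. In fact $\nabla g_{ji}=-e^{-\eta}\nabla g_{ij}$, where $\eta=\gamma_j-\gamma_i$. In terms of the win counts $t_{ij}$, the coefficient $t_{ij}e^{-\eta}+t_{ji}e^{\eta}$ should be $(t_{ij}+t_{ji})e^{-\eta}$. This is not bounded below by $2\sqrt{t_{ij}t_{ji}}$, as their argument requires.

**The Easy Case** Matsumoto et al. also seek logarithmic regret when strength ratios stay bounded. Let $K$ be the largest strength ratio of the maximum likelihood estimate $\gamma^*$, assuming it exists. Let $\widetilde K$ be the largest ratio among the predictions. Then FTRL with $R^*$ has regret $O(K+\widetilde K\ln T)$, with no tuning.

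To see this, note that $\|\gamma^*\|\le(2/n)\ln K$ and $2\mu\le n$, so $R^*(\gamma^*)\le CK$. In the proof of Theorem 2, $g_s(\gamma(u))$ is nonincreasing in $u$. Hence (9) lets us replace $\Psi(m)$ by $\min\{C,\widetilde K/m\}$, whose integral is $O(\widetilde K\ln T)$.

**Scope of the Lower Bound** Theorem 1 uses the same regularizer at two horizons. Good performance at the shorter one limits its size, and the adversary exploits this at the longer one. The theorem does not cover regularizers that vary with $t$ or $T$. Convexity of the sublevel sets is needed in Lemma 2, to pass from $n!$ rankings to their convex hull, so arbitrary multimodal priors are not covered either.

## 6. Conclusion

For each $n\ge3$, the best regret exponent of a fixed convex regularizer or a fixed log-concave prior is $1-1/\sqrt{n-1}$. This answers the Bayesian question of Matsumoto et al. negatively for log-concave priors. It also shows how far a fixed number of virtual matches, whose exponent is $1-2/n$, can be improved within this class.

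We have not closed the logarithmic gap between Theorems 1 and 2, and for the posterior mean of $\theta$ we prove only the lower bound. It would also be interesting to know whether a fixed prior that is not log-concave can have a smaller exponent.

## Appendix

### Proof of Proposition 1

The number $\ell_{[p]}(\gamma)$ is $2/n$ times the average of $\gamma_i-\gamma_j$ over $i\le p<j$. The average of $j-i$ over these pairs is $n/2$. So $\ell_{[p]}(\gamma)$ is a weighted average of the gaps in the ordering $1,\dots,n$.

(i) Among sets of size $p$, the $p$ highest-rated teams maximize $\ell_U$. The claim follows from the observation above.

(ii) Let $\|\gamma\|\le r$ and $u\in\mathbb R^n$. Relabel the teams so that $u_1\ge\dots\ge u_n$, and let $\gamma'$ be the given point for this ordering. Then $\ell_{[p]}(\gamma)\le r\le\ell_{[p]}(\gamma')$ for each $p<n$. Summation by parts gives
$$u\cdot(\gamma'-\gamma)=\sum_{p=1}^{n-1}(u_p-u_{p+1})\sum_{i\le p}(\gamma'_i-\gamma_i)\ge0 .$$
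Thus no hyperplane strictly separates $\gamma$ from the convex hull of the $n!$ given points, and $\gamma$ lies in that hull.

(iii) Applying the definition of the norm to a two-element set and its complement gives $|\gamma_i+\gamma_{i'}|\le k\|\gamma\|$ for $i\ne i'$. Use this for the two winners and for the two losers. ∎

### Proof of Proposition 3

Let $F(\gamma_0)<\infty$. A change of variables and convexity give
$$\int e^{-F}=2^{1-n}\int e^{-F((\gamma+\gamma_0)/2)}\,d\gamma\ge2^{1-n}e^{-F(\gamma_0)/2}\int e^{-F/2}.$$
Hence $\mathbb Ee^{F/2}\le2^{n-1}e^{F(\gamma_0)/2}$. Taking the infimum over $\gamma_0$ proves the first assertion. Jensen's inequality then gives $F(\mathbb E\gamma)\le\mathbb EF\le\inf F+2(n-1)\ln2$. ∎

### Proof of Proposition 4

The function $\nu$ is smooth and convex, and $\|\gamma\|\le\nu\le\|\gamma\|+n$. Pairing each set with its complement shows that $\nu\ge\ln(2^n-2)>1$. Also $|\gamma|\le C\nu$.

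Put $\varphi_j=\nu+|\gamma|^2/j^2+1-j$. For $j\ge\nu$ we have $\varphi_j\le\nu+C-j$, so the terms with $j>\nu+C$ vanish. Thus $R^*$ is a locally finite sum of convex, twice continuously differentiable functions.

Since $\nu/j\le1+|\nu-j|$, we have $\varphi_j\le C(1+|\nu-j|)^2$. Therefore
$$R^*\le C\sum_{j\le\nu+C}e^{\mu j}(1+|\nu-j|)^6\le Ce^{\mu\nu}.$$

For the lower bounds, keep only the term with $j=\lfloor\nu\rfloor$, for which $\varphi_j\ge1$. Its value is at least $e^{\mu(\nu-1)}$. Its Hessian is at least
$$3e^{\mu j}\varphi_j^2\,\nabla^2\varphi_j\succeq6e^{\mu(\nu-1)}\nu^{-2}I. \qquad∎$$

### Proof of Corollary 2

*Lower bounds.* Here $A=1$ and $R(\gamma)\le C\lambda(1+\|\gamma\|)$. Take $D=\lceil C(\ln^2T+\lambda\ln T)\rceil$ with $C$ large, and define $a$ by $T=c_1De^{na/2}$. For large $T$ we have $a_0\le a\le\ln T$, and
$$e^{ka/2}=\bigl(T/(c_1D)\bigr)^{1-2/n}.$$
The lower constraint on $D$ in Lemma 3 holds by construction. The upper constraint holds in (i) because $D=O(\ln^2T)$. It holds in (ii) because $\frac23(1-\frac2n)>\frac13$ for $n\ge5$. Lemma 3 now gives both bounds.

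On the event $G$ in that lemma, every result of the cycle is played, so the maximum likelihood estimate exists. On every sequence,
$$\lambda g_s(\gamma_t)\le(L_{t-1}+R)(0)\le C(T+\lambda),$$
so the regret is $O(T^2)$. The complement of $G$ therefore contributes at most $O(1)$ to the expected regret. Some sequence arising on $G$ thus attains the bound.

*Upper bound in (i).* Include the virtual matches in the weights $w$ and put $F_w=L_w$. Then $w_s\ge\lambda$ for all $s$, and $\sum_sw_s\le2T$ for large $T$.

At an exact minimizer, the heavy-cycle argument of Lemma 4 works for every $m>0$, since the shift would lower $F_w$ by at least $m/12$. Its use of (9)–(12), with $2T$ in place of $T$, gives
$$\psi_s\le C(T/m)^{k/2}/m .$$
Summing (10) over the other arcs of the cycle also gives $x_s\cdot\gamma_t\le C\ln T$. So every loss is $O(\ln T)$.

Use this last bound on the at most $n^2\lceil T^{k/n}\rceil$ trials whose result has occurred fewer than $T^{k/n}$ times before. Use (15) on the other trials. The increments of $V$ are nonnegative, so the total loss is at most
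$$\min(L_T+R)+CT^{k/n}\ln T+C\int_{T^{k/n}}^\infty(T/m)^{k/2}\,\frac{dm}m .$$
The integral is $O(T^{k/n})$. Proposition 2 with $r=\ln T$ gives $\min(L_T+R)\le\inf L_T+C\ln T$. Since $k/n=1-2/n$, the claim follows. ∎
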